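# Linear Gaussian Agents Are Optimal for Capacity-Constrained Continual Learning Above a Capacity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner must keep its memory small and must update that memory one observation at a time. Wen, Precup, Van Roy and Singh studied these two requirements in linear-quadratic-Gaussian (LQG) sequential prediction. They showed that a linear Gaussian agent is optimal under technical conditions that make incremental updating free of cost. We remove these conditions for all sufficiently large capacities. For every system, above an explicit threshold, a linear Gaussian agent is exactly optimal among all agents and is found by convex optimization. For stable systems the threshold can be taken independent of the horizon. We also determine exactly when incremental updating is free, and compute its high-capacity price when it is not. A threshold is unavoidable: at every positive capacity there is a system in which nonlinear agents are strictly better, and their advantage can be arbitrarily large.

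## 1 Introduction

An agent that learns over a long life cannot keep everything it has seen, and it cannot recover what it has discarded. Its memory must therefore support today's prediction and also supply the material for tomorrow's memory. These two purposes can conflict.

Wen et al. (2025) proposed a simple setting in which to study this conflict. An agent tracks a linear Gaussian system, and its state $S_t$ may hold only a limited amount of information about the observation history $H_t$:

$$\mathbb I(S_t;H_t)\le B. \tag{1}$$

They solve a relaxation in which the agent may reread its history at every step. Their main theorem gives sufficient conditions for the relaxed solution to be incrementally computable, in which case a linear Gaussian agent is optimal. They ask whether the conditions are necessary, and they leave the optimum undetermined when the conditions fail.

The aim of this paper is to solve the problem in cases where the conflict is real. We obtain four results.

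1. At any capacity, every agent is matched by a linear Gaussian agent whose extra capacity is at most the mutual information between past and future observations (Theorem 3).
2. Above an explicit threshold, no extra capacity is needed. A linear Gaussian agent is optimal for every system, and a convex program computes it (Theorem 5). Theorem 9 is the steady-state counterpart.
3. The relaxed cost is attainable exactly when a matrix inequality holds. At high capacity, the steady-state loss in excess of the Kalman filter's is an explicit multiple of the relaxed one (Theorems 7 and 10).
4. Below the threshold, linear Gaussian agents can be worse by an unbounded factor (Theorem 11). The same example shows that the extra capacity in the first result, and the logarithmic order of the steady-state threshold, cannot be improved in general.

Section 2 discusses related work and Section 3 states the problem. Section 4 shows how to replace an arbitrary agent by a linear Gaussian one. Section 5 uses this to prove the main theorem, and Section 6 treats the steady state. Section 7 gives the nonlinear example, and Section 8 lists what remains open.

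## 2 Literature review

Kumar et al. (2023) framed continual learning as learning under computational constraints and studied constraint (1) in a scalar tracking problem. The closest work is Wen et al. (2025), whose formulation we adopt. To our knowledge, theirs are the only earlier optimality results for the vector problem.

Sequential rate-distortion theory also trades information against tracking error. Tanaka et al. (2017) reduce the Gaussian case to semidefinite programming, and Li and Kim (2026) treat partial observations with side information. In those models the decoder remembers all messages for free, and a policy can be replaced by a Gaussian one with the same second moments. Here that replacement need not preserve incremental updates.

Our tools are closer to source coding with side information (Wyner and Ziv, 1976; Heegard and Berger, 1985). The device of matching the error covariance given both message and side information comes from that literature; see, for example, Unal and Wagner (2016). We use the *entire future* as side information, which turns incremental updating into a chain of linear matrix inequalities. The cost of doing so is the predictive information of Bialek et al. (2001). Two steps of our problem resemble the cascade network of Cuff et al. (2009), although their first link is charged a conditional mutual information.

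Gaussian test channels can be suboptimal when side information is used causally (Weissman and El Gamal, 2006), and Lev and Khina (2020) report numerical gains from modulo maps. Our nonlinear agent uses the known idea of computing a difference from residues, as in Krithivasan and Pradhan (2007).

## 3 Problem Formulation

Logarithms are natural. Inequalities between symmetric matrices are in the semidefinite order, and $\|\cdot\|$ is the operator norm.

### 3.1 Linear Gaussian sequential prediction

The latent state $\theta_t\in\mathbb R^d$ and the observations $Y_t\in\mathbb R^m$ satisfy

$$\theta_{t+1}=A\theta_t+\omega_t,\qquad Y_t=C\theta_t+\nu_t .$$

Here $\theta_0$, $\omega_t$ and $\nu_t$ are independent centered Gaussians with covariances $\Sigma_0\succeq0$, $\Sigma_\omega\succeq 0$ and $\Sigma_\nu\succ0$. The horizon is $T$. We regard $H_t=(Y_1,\dots,Y_t)$ as a vector in $\mathbb R^{mt}$, with covariance $\Sigma^H_t\succ0$. Write

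$$\bar\theta_t=\mathbb E[\theta_t\mid H_t]=G_tH_t,\qquad V_t=\mathrm{Cov}[\bar\theta_t],\qquad M_t=\mathrm{Cov}[\theta_t\mid H_t].$$

The Kalman filter (Appendix A) has the form $\bar\theta_{t+1}=K_{t+1}\bar\theta_t+L_{t+1}Y_{t+1}$. Thus

$$G_{t+1}=[K_{t+1}G_t,\ L_{t+1}]. \tag{2}$$

Let $Y_{>t}=(Y_{t+1},\dots,Y_T)$, and let $O_t$ stack $CA,\dots,CA^{T-t}$. Then

$$Y_{>t}=O_t\bar\theta_t+N_t, \tag{3}$$

where $N_t\sim N(0,\Xi_t)$ is independent of $H_t$ and $\Xi_t\succ0$. Define

$$\Gamma_t=O_t^\top\Xi_t^{-1}O_t,\qquad \pi_t=\mathbb I(H_t;Y_{>t})=\tfrac12\log\det(I+\Gamma_tV_t),$$

with $\Gamma_T=0$. Fix any $\gamma>0$ such that $\|\Gamma_t\|\le\gamma$ for all $t$, and put $\mu=2/\gamma$.

### 3.2 Capacity-constrained continual learning

An *agent* starts from $S_0=0$, draws $S_{t+1}\sim p_t(\cdot\mid S_t,Y_{t+1})$, and forms a prediction $\hat\theta_t$ from $S_t$. States lie in arbitrary standard Borel spaces. The agent is *linear Gaussian* if its updates and predictions are linear with independent additive Gaussian noise. Its information and loss at time $t$ are

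$$b_t=\mathbb I(S_t;H_t),\qquad \ell_t=\mathbb E\|\theta_t-\hat\theta_t\|_2^2 .$$

The problem **C³L-LQG** is to minimize $\sum_{t=1}^T\ell_t$ subject to $b_t\le B$ for every $t$, where $B>0$. The best prediction is $\mathbb E[\theta_t\mid S_t]$. With this choice,

$$\ell_t=\operatorname{tr}M_t+e_t,\qquad e_t=\operatorname{tr}D_t,\qquad D_t=\mathbb E\,\mathrm{Cov}[\bar\theta_t\mid S_t].$$

We call $e_t$ the *excess loss*.

The relaxation **C²P-LQG** lets $S_t$ depend on all of $H_t$. It is solved by reverse water-filling (Cover and Thomas, 2006; Wen et al., 2025, Section 4). For $V=U\operatorname{diag}(\lambda_i)U^\top\neq0$, let $w$ solve $\sum_i[\log(\lambda_i/w)]^+=2B$, and set

$$e^\circ(V)=\sum_i\min\{\lambda_i,w\},\qquad J^\circ(V)=U\operatorname{diag}\big([1/w-1/\lambda_i]^+\big)U^\top ,$$

with a zero entry when $\lambda_i=0$. The relaxed optimal cost is $\sum_t(\operatorname{tr}M_t+e^\circ(V_t))$.

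## 4 Replacing an agent by a linear Gaussian agent

We attach two error covariances to an agent:

$$Q_t=\mathbb E\,\mathrm{Cov}[H_t\mid S_t],\qquad R_t=\mathbb E\,\mathrm{Cov}[H_t\mid S_t,Y_{>t}].$$

Note that $D_t=G_tQ_tG_t^\top$. For an agent that stores nothing, $R_t$ equals

$$\bar R_t=\big((\Sigma_t^H)^{-1}+G_t^\top\Gamma_tG_t\big)^{-1}.$$

Write $[\,\cdot\,]_t$ for the leading $mt\times mt$ block of a matrix. Since $\bar R_t^{-1}=[(\Sigma_T^H)^{-1}]_t$, we have $[\bar R_{t+1}^{-1}]_t=\bar R_t^{-1}$. When matrices of different sizes are added or compared, the smaller is padded with trailing zeros. Inverses and determinants are taken before padding. Define the convex set

$$\mathcal R=\{(R_1,\dots,R_T):\ 0\prec R_t\preceq\bar R_t,\ \ R_t\preceq R_{t+1}\}.$$

Every point of $\mathcal R$ is realized by a linear Gaussian agent. The construction is the classical comparison of Gaussian experiments (Hansen and Torgersen, 1974), and it extends the noise-injection step of Wen et al. (2025).

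**Lemma 1.** *The map $J_t=R_t^{-1}-\bar R_t^{-1}$ is a bijection from $\mathcal R$ onto the sequences satisfying*

$$J_t\succeq0,\qquad [J_{t+1}]_t\preceq J_t. \tag{4}$$

*For each such sequence there is a linear Gaussian agent with $S_t=J_t^{1/2}H_t+\xi_t$, where $\xi_t\sim N(0,I)$ is independent of the environment. This agent has the given $R_t$, and*

$$Q_t=(R_t^{-1}-G_t^\top\Gamma_tG_t)^{-1},\qquad b_t=\tfrac12\log\frac{\det\Sigma^H_t}{\det R_t}-\tfrac12\log\det(I+\Gamma_tD_t). \tag{5}$$

**Proof.** By Schur complements, $R_t\preceq R_{t+1}$ is equivalent to $[R_{t+1}^{-1}]_t\preceq R_t^{-1}$. Subtracting $\bar R_t^{-1}$ gives the first claim.

The state $S_1$ can be drawn directly. Next, split $J_{t+1}^{1/2}=[E,E']$ according to $H_{t+1}=(H_t,Y_{t+1})$. Since $E^\top E\preceq J_t$, we can write $E=PJ_t^{1/2}$ with $\|P\|\le1$. The update

$$S_{t+1}=PS_t+E'Y_{t+1}+\xi',\qquad \xi'\sim N(0,I-PP^\top),$$

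produces a state of the required form.

Gaussian conditioning gives $Q_t^{-1}=(\Sigma^H_t)^{-1}+J_t$. Conditioning also on $Y_{>t}$ adds $G_t^\top\Gamma_tG_t$ to this precision. Finally, $b_t=\frac12\log(\det\Sigma_t^H/\det Q_t)$ and $\det Q_t=\det R_t\,\det(I+\Gamma_tD_t)$. ∎

We write $b_t(R)$, $e_t(R)$ and $D_t(R)$ for the quantities of this agent. For an arbitrary agent, the identities (5) become inequalities.

**Lemma 2.** *Every agent with finite $b_1,\dots,b_T$ satisfies*

$$Q_t\preceq\Sigma_t^H,\qquad 0\prec R_t\preceq(Q_t^{-1}+G_t^\top\Gamma_tG_t)^{-1},\qquad R_t\preceq R_{t+1}, \tag{6}$$

$$b_t\ge\tfrac12\log\frac{\det\Sigma^H_t}{\det R_t}-\tfrac12\log\det(I+\Gamma_tD_t). \tag{7}$$

*In particular, $(R_t)\in\mathcal R$.*

**Proof.** The chain rule gives $b_t=\mathbb I(H_t;S_t,Y_{>t})-\mathbb I(H_t;Y_{>t}\mid S_t)$. Gaussians maximize entropy for a given covariance, so the first term is at least $\frac12\log(\det\Sigma_t^H/\det R_t)$. The noise $N_t$ in (3) is independent of $(H_t,S_t)$, so the second term is

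$$h(Y_{>t}\mid S_t)-h(N_t)\le\tfrac12\log\frac{\det(\Xi_t+O_tD_tO_t^\top)}{\det\Xi_t}=\tfrac12\log\det(I+\Gamma_tD_t).$$

This proves (7). Since $b_t$ is finite, it also shows $Q_t\succeq R_t\succ0$.

The first inequality in (6) is the law of total covariance. For the second, let $\Delta=H_t-\mathbb E[H_t\mid S_t]$. The vector $O_tG_t\Delta+N_t$ is a function of $(S_t,Y_{>t})$. The best linear estimate of $\Delta$ from it has error covariance $(Q_t^{-1}+G_t^\top\Gamma_tG_t)^{-1}$, and the conditional mean does at least as well.

For the third, the padded matrix $R_t$ equals $\mathbb E\,\mathrm{Cov}[H_T\mid S_t,Y_{>t}]$. Updates are incremental, so $(S_{t+1},Y_{>t+1})$ is a randomized function of $(S_t,Y_{>t})$. Hence this error covariance increases with $t$. ∎

**Theorem 3 (Gaussian replacement).** *Take any agent with finite $b_1,\dots,b_T$, and let $R=(R_t)$. The linear Gaussian agent of Lemma 1 satisfies, at every time $t$,*

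$$e_t(R)\le e_t,\qquad b_t(R)\le b_t+\min\Big\{\pi_t,\ \frac\gamma2\big(e_t-e_t(R)\big)\Big\}.$$

**Proof.** By (6), $(R_t^{-1}-G_t^\top\Gamma_tG_t)^{-1}\preceq Q_t$. Hence $D_t(R)\preceq D_t\preceq V_t$. By (5) and (7),

$$b_t(R)-b_t\le\tfrac12\log\det(I+\Gamma_tD_t)-\tfrac12\log\det(I+\Gamma_tD_t(R)).$$

The right side is at most $\pi_t$. Moreover, $D\mapsto\log\det(I+\Gamma_t^{1/2}D\Gamma_t^{1/2})$ has gradient at most $\Gamma_t\preceq\gamma I$ on the semidefinite cone. So the right side is also at most $\frac\gamma2\operatorname{tr}(D_t-D_t(R))$. ∎

The replacement may thus use extra information, but each extra nat lowers the loss by at least $\mu$. This has a useful consequence.

**Corollary 4.** *For $0\le\eta\le\mu$, the function $e_t(R)+\eta\,b_t(R)$ is convex on $\mathcal R$.*

**Proof.** Given $R',R''\in\mathcal R$, consider an agent that tosses a private coin with bias $\alpha$, stores the outcome, and runs one of the two Gaussian agents. Its $R_t$, $e_t$ and $b_t$ are the corresponding averages. Theorem 3 gives $e_t(R)+\eta b_t(R)\le e_t+\eta b_t$ at $R=\alpha R'+(1-\alpha)R''$. ∎

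## 5 Optimal linear Gaussian agent

We replace the capacity constraint by a penalty, in the manner of exact penalty methods (Han and Mangasarian, 1979). Define

$$f_t(R)=e_t(R)+\mu\,[b_t(R)-B]^+,\qquad p_T(B)=\sum_{t=1}^T\operatorname{tr}M_t+\min_{R\in\mathcal R}\sum_{t=1}^Tf_t(R). \tag{8}$$

By Corollary 4, $f_t$ is the maximum of two convex functions, so (8) is a convex program. The minimum is attained, because $\mathcal R$ is bounded and $b_t(R)\to\infty$ as $R_t$ becomes singular. By Theorem 3, every agent satisfies

$$p_T(B)\le\sum_{t=1}^T\big(\ell_t+\mu[b_t-B]^+\big). \tag{9}$$

In particular, $p_T(B)$ is a lower bound for C³L-LQG.

To state the thresholds, let $\Phi_{s,t}=K_s\cdots K_{t+1}$, with $\Phi_{t,t}=I$, and put

$$\Theta_t=\sum_{s=t}^T\Phi_{s,t}^\top\Phi_{s,t},\qquad \tau=\max_t\operatorname{tr}V_t,\qquad \rho=\max_t\sum_{s=t+1}^T\big(\|\Phi_{s,t}\|+\|\Phi_{s,t}\|^2\big).$$

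**Theorem 5 (Optimal linear Gaussian agent).** *For any system and any horizon, define*

$$B_1=\frac d2+\max_t\frac12\log\det(I+\gamma T\,V_t\Theta_t),\qquad B_2=\frac{\gamma\tau}2\Big(1+2\rho(1+\gamma\tau)^2\Big).$$

*If $B\ge\min\{B_1,B_2\}$, then every minimizer of (8) defines a linear Gaussian agent that is feasible and optimal for C³L-LQG among all agents. The optimal total loss is $p_T(B)$. If $A$ is asymptotically stable, then $\gamma$ can be chosen so that $B_2$ is bounded uniformly in $T$.*

**Proof.** Let $R^*$ be a minimizer. By (9), it suffices to show that $b_t(R^*)\le B$ for all $t$. Suppose that $b_t(R^*)>B$ for some $t$, and define

$$g_t=e_t+\mu(b_t-B),\qquad F=g_t+\sum_{s\ne t}f_s .$$

The function $F$ is convex and agrees with $\sum_sf_s$ near $R^*$. Hence $R^*$ minimizes $F$ over all of $\mathcal R$. Also $F(R^*)\ge g_t(R^*)>0$. Under each threshold we construct a point with smaller $F$.

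*Case $B\ge B_1$.* Take $J_s=\gamma T\,G_s^\top\Theta_sG_s$. Since $\Theta_s=I+K_{s+1}^\top\Theta_{s+1}K_{s+1}$, equation (2) shows that (4) holds. The resulting state is equivalent to an observation of $\bar\theta_s$ in Gaussian noise of covariance $(\gamma T\Theta_s)^{-1}\preceq I/(\gamma T)$. Therefore

$$e_s\le\frac d{\gamma T},\qquad b_s=\tfrac12\log\det(I+\gamma TV_s\Theta_s)\le B-\frac d2 .$$

At this point $F\le d/\gamma-\mu d/2=0$, a contradiction.

*Case $B\ge B_2$.* We erase the memory at time $t$ and show that the total later damage is bounded.

*Step 1: the erasure.* Pad all matrices to size $mT$, and define $\Pi$ by $\Pi H_T=\mathbb E[H_T\mid Y_{>t}]$. It has the form $\Pi(u,v)=(Ev,v)$, where $u\in\mathbb R^{mt}$ and $E$ is a regression matrix.

For $s\ge t$, the vector $\zeta_s=H_T-\mathbb E[H_T\mid Y_{>s}]$ has covariance $\bar R_s$. The tower property gives $(I-\Pi)\zeta_s=\zeta_t$. The vector $\Pi\zeta_s$ is a function of $Y_{>t}$, so it is independent of $\zeta_t$. Thus

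$$(I-\Pi)\bar R_s(I-\Pi)^\top=\bar R_t,\qquad \bar R_s=\Pi\bar R_s\Pi^\top+\bar R_t. \tag{10}$$

Define

$$\tilde R_s=R^*_s\quad(s<t),\qquad \tilde R_s=\Pi R^*_s\Pi^\top+\bar R_t\quad(s\ge t).$$

Then $\tilde R_t=\bar R_t$, the sequence $\tilde R_s$ is increasing, and $\tilde R_s\preceq\bar R_s$ by (10).

For $s>t$, use the coordinates $(u-Ev,v)$ on $\mathbb R^{ms}$, which preserve determinants. In these coordinates $\tilde R_s$ is block diagonal, with blocks $\bar R_t$ and the $v$-block of $R_s^*$. The matrix $R_s^*$ has the same second diagonal block, and by (10) its first is at most $\bar R_t$. Fischer's inequality gives

$$\det\tilde R_s\ge\det R^*_s>0. \tag{11}$$

Hence $\tilde R\in\mathcal R$. It has $J_t=0$, so $g_t(\tilde R)=\operatorname{tr}V_t-\mu B\le\tau-\mu B$.

*Step 2: sensitivity of the later terms.* Fix $s>t$ and $\eta\in\{0,\mu\}$. Write $X=G_sR_sG_s^\top$ and $\Gamma=\Gamma_s$. The matrix inversion lemma and (5) give $D:=D_s(R)=(I-X\Gamma)^{-1}X$ and

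$$e_s(R)+\eta b_s(R)=\phi(X)-\tfrac\eta2\log\det R_s+\text{const},\qquad \phi(X)=\operatorname{tr}D-\tfrac\eta2\log\det(I+\Gamma D).$$

The differential of $D$ is $(I+D\Gamma)\,dX\,(I+\Gamma D)$. Hence

$$\nabla\phi=(I+\Gamma D)\Big[I-\tfrac\eta2\Gamma^{1/2}(I+\Gamma^{1/2}D\Gamma^{1/2})^{-1}\Gamma^{1/2}\Big](I+D\Gamma).$$

The bracket lies between $0$ and $I$, and $0\preceq D\preceq V_s$. So $0\preceq\nabla\phi\preceq\beta I$ throughout $\mathcal R$, where $\beta=(1+\gamma\tau)^2$.

*Step 3: the size of the change.* Take independent $z\sim N(0,R_s^*)$ and $z'\sim N(0,\bar R_t)$. Put

$$a_0=G_sz,\qquad a_1=G_s(I-\Pi)z,\qquad a_2=G_sz'.$$

The values of $X$ at $R^*$ and $\tilde R$ are $X^*=\mathrm{Cov}[a_0]$ and $\tilde X=\mathrm{Cov}[a_0-a_1+a_2]$. We have $\mathbb E\|a_0\|_2^2\le\tau$. By (2), the first $mt$ columns of $G_s$ are $\Phi_{s,t}G_t$. Together with (10), this bounds both $\mathbb E\|a_1\|_2^2$ and $\mathbb E\|a_2\|_2^2$ by $\tau\|\Phi_{s,t}\|^2$.

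By the mean value theorem, for some $0\preceq W\preceq\beta I$,

$$\phi(\tilde X)-\phi(X^*)=\mathbb E\big[-2a_0^\top Wa_1+a_1^\top Wa_1+a_2^\top Wa_2\big]\le2\beta\tau\big(\|\Phi_{s,t}\|+\|\Phi_{s,t}\|^2\big).$$

This holds for both values of $\eta$. By (11), the same bound therefore holds for $f_s(\tilde R)-f_s(R^*)$. Summing over $s>t$ and using $g_t(R^*)>0$, we obtain

$$F(\tilde R)-F(R^*)<\tau-\mu B+2\beta\tau\rho=\mu(B_2-B)\le0,$$

again a contradiction.

Finally, for stable $A$, Appendix A bounds $\|\Gamma_t\|$, $\tau$ and $\rho$ independently of $T$. ∎

**Remark 6.** The program is also useful below the thresholds. It always gives a lower bound, and any minimizer with $b_t(R^*)\le B$ for all $t$ is optimal among all agents.

### 5.1 When incremental updates are free

We now determine when the optimum equals that of the relaxation.

**Theorem 7.** *Assume $V_t\ne0$ for all $t$, and let $J_t^\circ=J^\circ(V_t)$. For any $B>0$, the optimal costs of C³L-LQG and C²P-LQG coincide if and only if*

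$$V_t\big(J^\circ_t-K_{t+1}^\top J^\circ_{t+1}K_{t+1}\big)V_t\succeq0\qquad(1\le t<T). \tag{12}$$

*In that case a linear Gaussian agent is optimal.*

**Proof.** The matrices $G_t$ and $V_t$ have the same range. So by (2), condition (12) says exactly that $J_t=G_t^\top J_t^\circ G_t$ satisfies (4). If it does, Lemma 1 gives an agent with $b_t=B$ and $e_t=e^\circ(V_t)$.

Conversely, take feasible agents whose costs tend to the relaxed cost. Each has $e_t\ge e^\circ(V_t)$, so $e_t\to e^\circ(V_t)$ for every $t$. Pass to a subsequence along which all $Q_t$ and $R_t$ converge. By (7) the limits are nonsingular, and they satisfy (6) and (7) with $B$ in place of $b_t$. Lemma 13 in Appendix B gives $R_t^{-1}-\bar R_t^{-1}=G_t^\top J^\circ_tG_t$. Since $R\in\mathcal R$, this sequence satisfies (4). ∎

**Remark 8.** Wen et al. (2025, Section 5) assume two conditions. In our notation, these are that every $J_t^\circ$ is invertible and that $K_{t+1}(J_t^\circ)^{-1}K_{t+1}^\top\preceq(J^\circ_{t+1})^{-1}$. Given the first, the second is equivalent to (12), so it is necessary for attaining the relaxed cost.

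Neither condition is necessary for a linear Gaussian agent to be optimal. The first fails at every capacity when $m<d$, since $\operatorname{rank}V_1\le m$, yet Theorem 5 still applies. For the second, take $T\ge3$, $a\ge2$, $C=\Sigma_\omega=I_2$, and

$$A=\begin{pmatrix}0&a\\0&0\end{pmatrix},\qquad\Sigma_\nu=\operatorname{diag}(a^2,1),\qquad\Sigma_0=\operatorname{diag}(a^2+1,1).$$

All $V_t$ are positive definite, so the first condition holds for large $B$. For $t\ge2$, the matrix $V_t=V$ is constant, and the only nonzero entry of $K_t$ is $(K_t)_{12}=r=2a^3/(3a^2+2)>1$. For large $B$ we have $J^\circ_2=J_3^\circ=I/w-V^{-1}$, with $w\to0$. The last diagonal entry of $J_2^\circ-K_3^\top J_3^\circ K_3$ is then $(1-r^2)/w+O(1)<0$. So for all large $B$ the second condition fails, while Theorem 5 gives an optimal linear Gaussian agent.

## 6 Capacity-constrained continual learning in steady state

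In this section $A$ is asymptotically stable and $\Sigma_0$ is the stationary covariance. Let $K,L,V,M$ be the limits of $K_t,L_t,V_t,M_t$. Let $\Gamma$ be the limit of $\Gamma_t$ as first $T$ and then $t$ tend to infinity. Then $M_t\succeq M$, and $\Gamma_t\preceq\Gamma$ for every horizon (Appendix A). We fix a positive $\gamma\ge\|\Gamma\|$.

Section 4 remains valid for $T=\infty$. Indeed, $R_t$ converges as $T\to\infty$ by martingale convergence, and (6) and (7) pass to the limit.

Let $\mathcal L(B)$ be the infimum of $\liminf_n\frac1n\sum_{t\le n}\ell_t$ over all agents with $\limsup_n\frac1n\sum_{t\le n}b_t\le B$. Constraining only the average makes our lower bounds stronger. We call a linear Gaussian agent *time-invariant* if its state has a fixed finite dimension and its matrices are constant. Its initial state may be privately drawn Gaussian noise.

One family of such agents will be used repeatedly. Let $J\succeq0$ satisfy $K^\top JK\preceq J$, and let $\tilde\theta_{t+1}=K\tilde\theta_t+LY_{t+1}$ with $\tilde\theta_0=0$. The construction of Lemma 1 maintains $S_t=J^{1/2}\tilde\theta_t+\xi_t$ with constant matrices. Since $\tilde\theta_t-\bar\theta_t\to0$ in mean square,

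$$b_t\to\tfrac12\log\det(I+VJ),\qquad \ell_t\to\operatorname{tr}M+\operatorname{tr}\big((I+VJ)^{-1}V\big). \tag{13}$$

### 6.1 Time-invariant linear Gaussian agents

In steady state, the factor $T$ disappears from $B_1$.

**Theorem 9 (Steady-state optimality).** *Let $\Theta=\sum_{j\ge0}(K^j)^\top K^j$, and suppose that*

$$B>B_\infty:=\frac d2+\frac12\log\det(I+\gamma V\Theta).$$

*Then $\mathcal L(B)$ is the infimum of the asymptotic loss over time-invariant linear Gaussian agents with $b_t\le B$ for all large $t$. Moreover,*

$$\mathcal L(B)=\inf_T\frac{p_T(B)}T=\lim_{T\to\infty}\frac{p_T(B)}T .$$

**Proof.** We first prove the following claim.

*Suppose a finite-horizon agent has average loss $\ell$ and finite average information $b$. Then some time-invariant linear Gaussian agent has finite information at all times and satisfies $b_t\le B$ and $\ell_t\le\ell+\mu[b-B]^+$ for all large $t$.*

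Apply (13) with $J=\gamma\Theta$. The limiting excess loss is at most $d/\gamma$, and the limiting information is $B_\infty-d/2$. So over a long enough finite horizon, this reference agent has averages $\ell'$ and $b'$ with

$$\ell'+\mu(b'-B)<\operatorname{tr}M. \tag{14}$$

Restart each of the two agents periodically, with period equal to its horizon and a uniformly random phase. Store the age of the current run in the state. Use the reference agent with probability $\alpha$ and the given agent otherwise, and store this choice too.

Let $n$ be the larger horizon. For $t\ge n$, the state depends on the observations only through $W_t=(Y_{t-n+1},\dots,Y_t)$. By stationarity, the law of $(S_t,W_t,Y_{>t},\theta_t)$ does not depend on $t\ge n$. The loss is $(1-\alpha)\ell+\alpha\ell'$ and the information is $(1-\alpha)b+\alpha b'$.

Apply Theorem 3 with $T=\infty$. Given $(W_t,Y_{>t})$, the older observations are Gaussian and independent of $S_t$. Block inversion then shows that $J_t=R_t^{-1}-\bar R_t^{-1}$ vanishes outside the $W_t$-block. On that block it equals

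$$J(\alpha)=\big(\mathbb E\,\mathrm{Cov}[W_t\mid S_t,Y_{>t}]\big)^{-1}-\mathrm{Cov}[W_t\mid Y_{>t}]^{-1}.$$

This matrix is independent of $t\ge n$ and continuous in $\alpha$. So the construction of Lemma 1 maintains $J(\alpha)^{1/2}W_t+\xi_t$ with constant matrices. We start it at time zero by setting $Y_s=0$ for $s\le0$.

For $t\ge n$, this agent has constant loss $\ell(\alpha)\ge\operatorname{tr}M$ and constant information $b(\alpha)$. Both are continuous in $\alpha$. Theorem 3 gives $\ell(0)\le\ell$ and

$$\ell(\alpha)+\mu(b(\alpha)-B)\le(1-\alpha)\big[\ell+\mu(b-B)\big]+\alpha\big[\ell'+\mu(b'-B)\big]. \tag{15}$$

If $b(0)\le B$, take $\alpha=0$. Otherwise, (14) and (15) give $b(1)<B$, so $b(\alpha)=B$ for some $\alpha$. At that value the second bracket in (15) is smaller than $\ell(\alpha)$, so the first is at least $\ell(\alpha)$. This proves the claim.

Applying the claim to long initial segments of nearly optimal agents proves the first assertion. Applying it to a minimizer of (8), and using convexity of $[\cdot]^+$, gives $\mathcal L(B)\le p_T(B)/T$ for every $T$. Finally, applying (9) to the nearly optimal time-invariant agents gives $\limsup_Tp_T(B)/T\le\mathcal L(B)$. ∎

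### 6.2 The price of incremental updates

Define

$$\kappa(K)=\min\Big\{\tfrac1d\operatorname{tr}X:\ X\succ0,\ \det X=1,\ KXK^\top\preceq X\Big\}.$$

The feasible set is nonempty because $K$ is stable, and its sublevel sets are compact. By the arithmetic–geometric mean inequality, $\kappa(K)\ge1$, with equality exactly when $\|K\|\le1$.

**Theorem 10.** *Assume $V\succ0$, and let $J^\circ=J^\circ(V)$.*

*(a) For any $B>0$, we have $\mathcal L(B)=\operatorname{tr}M+e^\circ(V)$ if and only if $K^\top J^\circ K\preceq J^\circ$.*

*(b) As $B\to\infty$,*

$$\mathcal L(B)-\operatorname{tr}M=\kappa(K)\,d\,(\det V)^{1/d}\exp(-2B/d)\,\big(1+O(\exp(-2B/d))\big).$$

*A time-invariant linear Gaussian agent with a $d$-dimensional state achieves this expansion.*

**Proof.** Put $e=\mathcal L(B)-\operatorname{tr}M$, $Z_t=(\bar\theta_{t-1},Y_t)$ and $G=[K,L]$. The covariance of $Z_t$ tends to a matrix $\Sigma^Z\succ0$.

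The vector $Z_t$ is a linear function of $H_t$ that determines $\bar\theta_t$. So for large $t$ the proof of Lemma 2 applies to its error covariances, using $\mathbb I(H_t;S_t,Y_{>t})\ge\mathbb I(Z_t;S_t,Y_{>t})$. The monotonicity step now reads

$$\mathbb E\,\mathrm{Cov}[\bar\theta_t\mid S_t,Y_{>t}]\preceq\mathbb E\,\mathrm{Cov}[Z_{t+1}\mid S_{t+1},Y_{>t+1}].$$

The resulting constraints are convex, because $\log\det$ and $Q\mapsto(Q^{-1}+G^\top\Gamma G)^{-1}$ are concave. Their coefficients converge and the covariances are bounded. Average over time, and take subsequential limits, first in time and then along nearly optimal agents. We obtain matrices $Q$ and $R$ such that, with $D=GQG^\top$ and $X=GRG^\top$,

$$\operatorname{tr}D=e,\qquad Q\preceq\Sigma^Z,\qquad 0\prec R\preceq(Q^{-1}+G^\top\Gamma G)^{-1},\qquad \begin{pmatrix}X&0\\0&0\end{pmatrix}\preceq R, \tag{16}$$

$$B\ge\tfrac12\log\frac{\det\Sigma^Z}{\det R}-\tfrac12\log\det(I+\Gamma D). \tag{17}$$

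(a) Sufficiency follows from (13) and the relaxed lower bound. For necessity, suppose $e=e^\circ(V)$. Lemma 13 gives

$$R^{-1}=(\Sigma^Z)^{-1}+G^\top(\Gamma+J^\circ)G,\qquad\text{and hence}\qquad X^{-1}=V^{-1}+\Gamma+J^\circ .$$

The matrix $(\Sigma^Z)^{-1}+G^\top\Gamma G$ is the limiting precision of $Z_{t+1}$ given $Y_{>t+1}$. Its leading $d\times d$ block is therefore the limiting precision of $\bar\theta_t$ given $Y_{>t}$, which is $V^{-1}+\Gamma$. The last inequality in (16) says that the leading block of $R^{-1}$ is at most $X^{-1}$. This is $K^\top J^\circ K\preceq J^\circ$.

(b) From (16) we get $KXK^\top\preceq X\preceq D$ and $X\succ0$. Data processing, applied to the Gaussian channel with posterior covariance $R$, gives $\det\Sigma^Z/\det R\ge\det V/\det X$. Also $\det(I+\Gamma D)\le(1+\gamma e/d)^d$. With (17), these yield

$$e\ge\operatorname{tr}X\ge d\,\kappa(K)(\det X)^{1/d}\ge\frac{d\,\kappa(K)(\det V)^{1/d}\exp(-2B/d)}{1+\gamma e/d}.$$

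For the upper bound, let $X_*$ attain $\kappa(K)$ and take $J=(\delta X_*)^{-1}$, which satisfies $K^\top JK\preceq J$. Choose $\delta$ so that the limiting information in (13) is $B$. Then $\delta^d=\exp(-2B)\det(V+\delta X_*)$, so

$$\delta=(\det V)^{1/d}\exp(-2B/d)\big(1+O(\exp(-2B/d))\big).$$

The limiting excess loss is at most $\operatorname{tr}J^{-1}=d\,\kappa(K)\,\delta$. In particular $e=O(\exp(-2B/d))$, and the two bounds match. ∎

The inequality in (a) is a restatement of conditions (A) and (B) of Wen et al. (2025, Section 6.2). Those conditions are thus necessary for attaining the relaxed cost.

For large $B$ the relaxed excess loss is $d(\det V)^{1/d}\exp(-2B/d)$, so $\kappa(K)$ is the asymptotic factor paid for incremental updates. In the example of Remark 8, the constraint on $X$ is $X_{22}\le1/r$, which gives $\kappa(K)=(r+1/r)/2$. The factor is therefore unbounded already for $d=2$.

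## 7 Nonlinear agents below the threshold

We now show that some lower bound on $B$ is needed. Fix an integer $k\ge1$ and a number $c\ge1$. Let $\Sigma_\nu=I_2$ and

$$A=\begin{pmatrix}0&0&0\\1&0&0\\0&0&0\end{pmatrix},\qquad C=\begin{pmatrix}c&0&0\\0&c&1\end{pmatrix},\qquad\Sigma_\omega=\operatorname{diag}(1,c^{-2},k),$$

with stationary $\Sigma_0$. The first and third coordinates of $\theta_t$ form independent i.i.d. sequences $x_t\sim N(0,1)$ and $n_t\sim N(0,k)$. The observations are

$$Y_{t,1}=cx_t+N(0,1),\qquad Y_{t,2}=cx_{t-1}+n_t+N(0,2).$$

To predict $n_t$, an agent must cancel the large term $cx_{t-1}$.

**Theorem 11.** *In this system:*

*(a) If $c\ge k\exp(B)$, every linear Gaussian agent with $b_{t-1}\le B$ has $\ell_t\ge k-1$.*

*(b) For every $c$, a deterministic agent with $(2k+1)^2$ states has $\ell_t\le1000$ for all $t\ge2$.*

*Consequently, for every $B>0$ there is a stable system in which linear Gaussian agents obeying (1) are strictly suboptimal, for every $T\ge2$ and in steady state. For $B=2\log(2k+1)$, their steady-state loss can exceed the optimum by a factor of at least $(k-1)/1000$.*

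**Proof.** (a) The pair $(x_{t-1},S_{t-1})$ is jointly Gaussian, with mutual information at most $B$. So $\mathrm{Var}[x_{t-1}\mid S_{t-1}]\ge\exp(-2B)$, and

$$\ell_t\ge\mathrm{Var}[n_t\mid S_{t-1},Y_t]\ge\Big(\frac1k+\frac{\exp(2B)}{c^2}\Big)^{-1}\ge\frac{k^2}{k+1}\ge k-1 .$$

(b) Let $\lfloor\cdot\rceil$ denote rounding to the nearest integer. The agent stores two residues modulo $2k+1$, represented in $\{-k,\dots,k\}$:

$$u_t\equiv\lfloor Y_{t,1}\rceil,\qquad v_t\equiv\lfloor Y_{t,2}\rceil-u_{t-1}.$$

It predicts $0$ at $t=1$ and $(0,0,v_t)$ afterwards.

For $t\ge2$, put $y=\lfloor Y_{t,2}\rceil-\lfloor Y_{t-1,1}\rceil$. Then $y$ is the sum of $n_t$, an independent $N(0,3)$ variable, and a rounding error of size at most one. Hence

$$\|y-n_t\|_{L^2}\le2.8,\qquad \|y\|_{L^4}\le3^{1/4}\sqrt{k+3}+1\le3.7\sqrt k .$$

If $|y|\le k$, then $v_t=y$. Otherwise $|v_t-y|\le2|y|\le2y^2/k$. So $\|v_t-y\|_{L^2}\le2(3.7)^2\le27.4$. The other two coordinates contribute at most $3$ to the loss, which gives $\ell_t\le3+30.2^2<1000$.

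For the consequences, take $c=k\exp(B)$. Run the agent of (b) with probability $\alpha=\min\{1,B/(2\log(2k+1))\}$, and otherwise store nothing and predict zero. This agent obeys (1). Its loss is at most $k+3$ at $t=1$, and at most $k+3-\alpha(k-997)$ afterwards. For fixed $B$ and large $k$, the latter is below $k-5$. The total loss is then below $T(k-1)$ for every $T\ge2$. The last assertion is the case $\alpha=1$. ∎

**Remark 12 (Sharpness).** Fix $k>1001$ and let $c\to\infty$. By (18) in Appendix A, $\Gamma_t\preceq\operatorname{diag}(c^2,0,0)$, so $\pi_t\le\log c+O(1)$. The agent of (b) uses bounded capacity, while a linear Gaussian agent needs at least $\log(c/k)$ to match it. So in this family the term $\pi_t$ in Theorem 3 is sharp up to an additive constant.

The posterior mean of $x_t$ depends only on $Y_{t,1}$, which gives $K^2=0$. Also $LL^\top\preceq V\preceq kI$, so $\|K\|\le1+c\sqrt k$. With $\gamma=c^2$, we get $B_\infty=O(\log c)$. Linear Gaussian agents are still suboptimal at $B=\log(c/k)$, so in this family $B_\infty$ is sharp up to a constant factor.

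## 8 Concluding Remarks

Above an explicit capacity, linear Gaussian agents are optimal in every LQG prediction problem, whether or not incremental updating has a cost. Replacing an agent by a linear Gaussian one saves at least $2/\gamma$ in loss for each extra nat it uses. At high capacity a nat is worth less than this, so the exchange is favorable.

Several questions remain. We have not found the optimum below the thresholds in general, and Theorem 11 shows that it can require nonlinear agents. We do not know whether the horizon-free threshold $B_2$ can be made logarithmic like $B_\infty$, or whether the steady-state infimum is attained with a finite-dimensional state.

## Appendix A. Facts about the Kalman filter

With $M_0=\Sigma_0$ and $P_t=AM_tA^\top+\Sigma_\omega$, the filter matrices are

$$L_{t+1}=P_tC^\top(CP_tC^\top+\Sigma_\nu)^{-1},\qquad K_{t+1}=(I-L_{t+1}C)A,\qquad M_{t+1}=(I-L_{t+1}C)P_t .$$

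If $A$ is asymptotically stable, these matrices converge for every $\Sigma_0$, and the limit $K$ has spectral radius below one (Anderson and Moore, 1979, Chapter 4). Hence $\|\Phi_{s,t}\|$ decays geometrically in $s-t$, uniformly in $t$. This bounds $\rho$ uniformly in $T$. The same holds for $\tau$, since $V_t\preceq\mathrm{Cov}[\theta_t]$.

Let $\Xi_t^0=\mathrm{Cov}[Y_{>t}\mid\theta_t]\succeq I\otimes\Sigma_\nu$ and $\Gamma_t^0=O_t^\top(\Xi_t^0)^{-1}O_t$. The matrix $\Gamma^0_t$ depends only on $T-t$ and increases with it. Since $\Xi_t=\Xi^0_t+O_tM_tO_t^\top$,

$$\Gamma_t=\Gamma^0_t(I+M_t\Gamma_t^0)^{-1}\preceq\Gamma_t^0\preceq\sum_{j=1}^{T-t}(CA^j)^\top\Sigma_\nu^{-1}CA^j. \tag{18}$$

For stable $A$, this bounds $\|\Gamma_t\|$ uniformly and shows that the limit $\Gamma$ exists. With a stationary start, $M_t$ decreases to $M$. As $\Gamma_t$ increases with $\Gamma_t^0$ and decreases with $M_t$, we then have $\Gamma_t\preceq\Gamma$.

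## Appendix B. Equality in the Gaussian distortion-rate bound

**Lemma 13.** *Let $\Sigma\succ0$, $\Gamma\succeq0$ and $V=G\Sigma G^\top\ne0$. Suppose that $0\prec Q\preceq\Sigma$, that $0\prec R\preceq(Q^{-1}+G^\top\Gamma G)^{-1}$, and that*

$$\operatorname{tr}(GQG^\top)\le e^\circ(V),\qquad \tfrac12\log\frac{\det\Sigma}{\det R}-\tfrac12\log\det(I+\Gamma GQG^\top)\le B .$$

*Then $R^{-1}=\Sigma^{-1}+G^\top(\Gamma+J^\circ(V))G$.*

**Proof.** The bound on $R$ gives

$$\det R\,\det(I+\Gamma GQG^\top)\le\det Q. \tag{19}$$

Hence $\frac12\log(\det\Sigma/\det Q)\le B$. Every matrix $0\prec Q'\preceq\Sigma$ is the posterior covariance of a Gaussian channel with information $\frac12\log(\det\Sigma/\det Q')$. The matrix $Q^\circ=(\Sigma^{-1}+G^\top J^\circ(V)G)^{-1}$ has information $B$ and distortion $e^\circ(V)$.

Suppose $Q\neq Q^\circ$. By strict concavity of $\log\det$, their midpoint has information below $B$ and distortion at most $e^\circ(V)$. This is impossible, because the distortion-rate function of $N(0,V)$ is strictly decreasing. So $Q=Q^\circ$.

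The information of $Q$ is now exactly $B$, which forces equality in (19). Two ordered positive definite matrices with the same determinant are equal. Hence $R=((Q^\circ)^{-1}+G^\top\Gamma G)^{-1}$. ∎
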